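# Oracle-Efficient Regret Bounds for Bandits with Fixed Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bandits with $N$ fixed experts over $K$ actions, Eldowa, Cesa-Bianchi, Metelli and Restelli bounded the regret of EXP4 by $\sqrt{2T\mathcal S^*\log N}$, where $\mathcal S^*$ measures the disagreement between the experts. EXP4 and its later refinements take time linear in $N$. Given a linear optimization oracle, we obtain the same guarantee with an index $\mathcal S_2\le\mathcal S^*$, up to one logarithmic factor. The running time is polynomial in $T$ and $\log N$ and independent of $K$. In particular, this gives oracle-efficient $\widetilde O(\sqrt T)$ regret for contextual bandits with adversarial losses and i.i.d. contexts that can be sampled. Without computational constraints, we also sharpen the best known capacity bound and prove a matching lower bound for a family of policy sets.

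## I. Introduction

In bandits with fixed expert advice, a learner repeatedly chooses one of $N$ known distributions over $K$ actions, called *policies*. It then observes an action drawn from that policy, together with the action's loss. EXP4 [2] has regret at most $\sqrt{2TK\log N}$ after $T$ rounds, and McMahan and Streeter [3] replaced $K$ by $\mathcal S=\sum_j\max_\theta\theta(j)$. The main theorem of Eldowa et al. [1] improves this to
$$
R_T\le\sqrt{2T\mathcal S^*\log N},\qquad \mathcal S^*=\sum_j\Big(\max_\theta\theta(j)-\min_\theta\theta(j)\Big).\tag{1}
$$
The same authors later replaced $\mathcal S^*$ by the chi-squared capacity $\mathcal C$ [4]. Cesa-Bianchi et al. [5] then obtained the order $\sqrt{T\mathcal C\log(eN/\max\{\mathcal C,1\})}$, up to additive logarithmic terms.

These bounds are meaningful for exponentially many policies, but the algorithms keep one weight per policy. Mirror descent on the convex hull of the policies avoids this, at the price of a factor $\sqrt K$ [1, Theorem 2]. The recent bound $O(\sqrt{T\min\{N,K\}})$ of [6] is likewise vacuous when $N,K\ge T$.

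The usual way to handle a large policy set is through an optimization oracle. With arbitrary time-varying advice, an oracle does not permit running time polylogarithmic in $N$ [7]. With i.i.d. contexts and i.i.d. losses, it permits the optimal rate [8]. The intermediate case, with i.i.d. contexts that can be sampled and adversarial losses, is an instance of fixed advice. There, oracle-efficient regret was reduced from order $T^{3/4}$ [9] to $T^{2/3}$ [10], [11]. We know of no earlier oracle-efficient $\sqrt T$ rate for general policy classes in this case.

Our main result (Theorem 1) is an oracle-efficient algorithm with
$$
R_T\le7\log_2(16\mathcal ST)\sqrt{T\mathcal S_2\log N}.
$$
The index $\mathcal S_2$ is at most $\mathcal S^*$ and can be quadratically smaller. Compared with (1), the dependence of the running time on $N$ improves exponentially. The costs are the leading logarithm and a polynomial of large degree in $T$. Corollary 5 gives the consequence for contextual bandits. When computation is unrestricted, Theorem 6 gives a bound that is never of larger order than those of [4], [5], and can be smaller by a factor $\sqrt{\log N}$. Theorem 7 shows that its logarithm is necessary, and determines the rates for two examples left open in [1].

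Our algorithm follows a perturbed leader [12] and is analyzed through a smoothed potential [13]. Perturbation by a Poisson number of fake samples comes from Haghtalab et al. [14], and the loss estimator is the geometric resampling of Neu and Bartók [15]. Descent on a logarithmic potential was used in [8] to control variances under i.i.d. losses. The new ingredient is to *learn the intensity of the fake samples*. We show that stationary points of a suitable potential, which need not be convex, already give the stability required for $\sqrt T$ regret.

## II. Problem Formulation

Let $\Theta$ be a set of $N\ge2$ distributions on $[K]$, and let $\ell_1,\dots,\ell_T\in[0,1]^K$ be unknown. In round $t$ the learner picks $\theta_t\in\Theta$ and observes $A_t\sim\theta_t$ and $\ell_t(A_t)$. Write $\ell_t(\theta)=\sum_j\theta(j)\ell_t(j)$, and let $\theta^*$ minimize $\sum_t\ell_t(\theta)$. The regret is
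$$
R_T=\mathbb E\sum_{t=1}^T\ell_t(\theta_t)-\sum_{t=1}^T\ell_t(\theta^*).
$$

Fix *envelopes* $a,b$ with $b(j)>0$ and $0\le a(j)\le\theta(j)\le b(j)$ for all $\theta$ and $j$. Define, coordinatewise,
$$
w=b-a,\qquad q=w^2/b,\qquad f_\theta=\theta/b,
$$
and put
$$
\mathcal S=\sum_jb(j),\qquad \mathcal S^*=\sum_jw(j),\qquad \mathcal S_2=\sum_jq(j).
$$
The *tight* envelopes, $a=\min_\theta\theta$ and $b=\max_\theta\theta$, give the quantities of the introduction. They can be computed by $2K$ linear optimizations over $\Theta$.

An *oracle* is a fixed map $\mathrm{Opt}(V)\in\arg\min_{\theta\in\Theta}\langle f_\theta,V\rangle$, where $V\in\mathbb R^K$ is given by its nonzero entries. The learner knows $T$, $N$ and the three sums above. Each of the following has unit cost:

- calling the oracle;
- sampling an action from $w/\mathcal S^*$;
- evaluating $w(j)/b(j)$, or $f_\theta(j)$ for a returned policy $\theta$;
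- an arithmetic operation or a draw from a standard scalar distribution.

## III. Perturbed-Leader Regret Analysis

### A. An Interpretation of $\mathcal S_2$

Since
$$
\big(\sqrt b-\sqrt a\big)^2\le q\le4\big(\sqrt b-\sqrt a\big)^2,
$$
$\mathcal S_2$ is, up to constants, the squared Hellinger distance between the envelopes. By comparison, $\mathcal S^*$ is their $\ell_1$ distance. From $w\le b$ and Cauchy–Schwarz,
$$
\mathcal S_2\le\mathcal S^*\le\sqrt{\mathcal S\mathcal S_2}.\tag{2}
$$
Also $1\le\mathcal S\le1+\mathcal S^*$, so $\mathcal S\le2+\mathcal S_2$. We may assume $\mathcal S_2\le T$, because otherwise any fixed policy satisfies the regret bound below. Thus $\mathcal S\le T+2$.

### B. An Oracle-Efficient Bound

Let $m\ge2$ be the smallest power of two with $m^2\ge\mathcal ST$, and let $J=1+\log_2m$. Set
$$
\beta=\frac4J\sqrt{\frac{T\log N}{\mathcal S_2}},\qquad B=\beta J\mathcal S^*,\qquad \gamma=\frac1{m^8(1+B)},\qquad M=\frac{m\mathcal S}{4\gamma}.
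$$

A *type* is a pair $z=(j,c)$ with $w(j)>0$ and $c\in\{1,2,4,\dots,m\}$. Whenever $z$ appears, $j$ and $c$ denote its components.

A nonnegative function $h$ on types defines a random vector $\omega\sim\mathcal P_h$ as follows. Independently for each type $z$, create a Poisson number of fake samples with mean $\beta w(j)h(z)$. Each fake sample adds $\sigma ce_j$ to $\omega$, where $\sigma$ is an independent uniform sign and $e_j$ is the $j$-th unit vector.

Let $\phi(V)=-\min_\theta\langle f_\theta,V\rangle$, a convex function. The normalized *price* of one more fake sample of type $z$ is
$$
\pi_z(V)=\frac{b(j)}{w(j)}\left(\frac{\phi(V+ce_j)+\phi(V-ce_j)}2-\phi(V)\right).
$$
It takes three oracle calls to evaluate. Algorithm 1 moves each intensity toward the reciprocal of its price. The function $h$ is stored implicitly, as described in the proof of Theorem 1.

> **Algorithm 1: Perturbed Leader With Learned Intensities**
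>
> Initialize $L=0$ and $h\equiv1/m$. For $t=1,\dots,T$:
>
> 1. *Calibrate.* Draw a geometric variable $\tau\in\{0,1,\dots\}$ with mean $M$. Repeat the following $\tau$ times: draw $\omega\sim\mathcal P_h$ and, for all $z$, set
> $$h(z)\leftarrow h(z)+\gamma\Big[1-h(z)\big(\pi_z(L+\omega)+1/m\big)\Big].$$
> 2. *Play.* Draw $\omega\sim\mathcal P_h$, play $\theta_t=\mathrm{Opt}(L+\omega)$, and observe $A_t$ and $\ell_t(A_t)$.
> 3. *Resample.* Run $m$ independent trials. Each draws a fresh $\omega'\sim\mathcal P_h$ and succeeds with probability $f_{\mathrm{Opt}(L+\omega')}(A_t)$. Let $Y$ be the index of the first success, or $m$ if there is none.
> 4. *Update.* Set $L\leftarrow L+Y\ell_t(A_t)e_{A_t}$.

**Theorem 1.** *For every policy set, every choice of envelopes and every loss sequence, Algorithm 1 satisfies*
$$
R_T\le7\log_2(16\mathcal ST)\sqrt{T\mathcal S_2\log N}.
$$
*It has an exact implementation whose expected running time, including oracle calls, is polynomial in $T$ and $\log N$ and independent of $K$.*

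We first record some elementary facts and prove three lemmas.

When $w(j)>0$, put $g_\theta(j)=(\theta(j)-a(j))/w(j)$. Then
$$
0\le g_\theta\le f_\theta\le1,\qquad f_\theta=\frac ab+\frac wb\,g_\theta .
$$
The number $-f_{\mathrm{Opt}(V+ye_j)}(j)$ is a subgradient of $y\mapsto\phi(V+ye_j)$. Hence $g_{\mathrm{Opt}(V+ye_j)}(j)$ is nonincreasing in $y$, and
$$
0\le\pi_z(V)\le\frac c2\Big(g_{\mathrm{Opt}(V-ce_j)}(j)-g_{\mathrm{Opt}(V+ce_j)}(j)\Big)\le\frac m2.\tag{3}
$$

Thus $\lambda=\pi_z(L+\omega)+1/m$ lies in $[1/m,m]$. A calibration step replaces $h(z)$ by the convex combination $h'(z)=(1-\gamma\lambda)h(z)+\gamma\lambda\cdot\lambda^{-1}$. Therefore, throughout the run,
$$
\frac1m\le h(z)\le m,\qquad \frac{|h'(z)-h(z)|}{h(z)}\le\gamma m\le\frac12.\tag{4}
$$

For a Poisson variable $n$ with mean $\nu$, and $\psi$ of at most linear growth, we use the identities
$$
\mathbb E[n\psi(n)]=\nu\,\mathbb E\psi(n+1),\qquad \frac{d}{d\nu}\mathbb E\psi(n)=\mathbb E[\psi(n+1)-\psi(n)].\tag{5}
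$$

For a state $(L,h)$, with expectations over $\omega\sim\mathcal P_h$, define
$$
\bar f(j)=\mathbb Ef_{\mathrm{Opt}(L+\omega)}(j),\qquad \bar g(j)=\mathbb Eg_{\mathrm{Opt}(L+\omega)}(j),\qquad g_z^\pm=\mathbb Eg_{\mathrm{Opt}(L+\omega\mp ce_j)}(j),
$$
$$
D_z=\bar g(j)-g_z^-,\qquad p_z=\mathbb E\pi_z(L+\omega),\qquad \xi_z=1-h(z)\Big(p_z+\frac1m\Big),\qquad \Xi=\sum_zq(j)\xi_z^2 .
$$
Here $D_z$ measures how strongly the leader reacts to a loss $c$ on action $j$, and $\xi_z$ is the calibration error. The first lemma shows that a calibrated leader cannot react strongly to many types at once.

**Lemma 2.** *In every state there are numbers $I_z\ge0$ such that*
$$
\beta\sum_zw(j)h(z)I_z\le\log N\qquad\text{and}\qquad D_z\le5c\,\bar f(j)h(z)I_z+\frac2m+|\xi_z|.
$$

*Proof.* Let $\Delta_z=g_z^+-g_z^-$, so that $0\le D_z\le\Delta_z\le1$. With the convention $0/0=0$, set
$$
s_z=\frac{\Delta_z}{g_z^++g_z^-},\qquad I_z=\frac{\Delta_z^2}{4(g_z^++g_z^-)}.
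$$
List the fake samples in $\omega$, with types $z_i=(j_i,c_i)$ and signs $\sigma_i$. Define
$$
Z_\theta=\sum_i\Big(-\sigma_is_{z_i}g_\theta(j_i)-\tfrac12s_{z_i}^2g_\theta(j_i)\Big).
$$
Conditionally on the types, $\mathbb Ee^{Z_\theta}\le1$, because $\cosh x\le e^{x^2/2}$ and $g_\theta^2\le g_\theta$. As in the finite-class bound for offset Rademacher averages [16], it follows that
$$
\mathbb EZ_{\mathrm{Opt}(L+\omega)}\le\log\sum_\theta\mathbb Ee^{Z_\theta}\le\log N .
$$

By the first identity in (5), the expected sum over fake samples of type $z$ equals $\beta w(j)h(z)$ times the expected summand of one extra sample added to $\omega$. Averaging over the sign of that sample gives
$$
\mathbb EZ_{\mathrm{Opt}(L+\omega)}=\beta\sum_zw(j)h(z)\left(\frac{s_z\Delta_z}2-\frac{s_z^2(g_z^++g_z^-)}4\right)=\beta\sum_zw(j)h(z)I_z.
$$
This proves the first claim.

For the second claim, fix $z$ and drop the indices. We have
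$$
D(g^++g^-)=D\Delta+2Dg^-\le2\Delta(D+g^-)=2\Delta\bar g\le2\Delta\bar f .
$$
Hence $D^2\le D\Delta\le8\bar fI$. Now write $D=Dhp+Dh/m+D\xi$. By (3), $p\le c\Delta/2$, so the first term is at most $4c\bar fhI$. The second is at most
$$
\frac{hD^2}8+\frac{2h}{m^2}\le\bar fhI+\frac2m .
$$
The third is at most $|\xi|$. Since $c\ge1$, the claim follows. ∎

The remaining lemmas track the potential
$$
F(L,h)=G(L,h)+\beta\sum_zq(j)\Big(\frac{h(z)}m-\log h(z)\Big),\qquad G(L,h)=\mathbb E\phi(L+\omega).
$$
Put $Q=\beta\sum_zq(j)=\beta J\mathcal S_2$, and note that $B=\beta\sum_zw(j)$.

**Lemma 3.** *If Step 1 starts from $(L,h_0)$ and ends at $(L,h_\tau)$, then*
$$
\mathbb EF(L,h_\tau)-F(L,h_0)\le-\frac{\beta\mathcal S}4\,\mathbb E\,\Xi(L,h_\tau)+\frac Q{4T}.
$$

*Proof.* The second identity in (5) gives $\partial G/\partial h(z)=\beta q(j)p_z$. Therefore
$$
\frac{\partial F}{\partial h(z)}=-\frac{\beta q(j)\xi_z}{h(z)} .
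$$
Applying the same identity to $p_z$ and using (3), we get, for $z'=(j',c')$,
$$
\left|\frac{\partial^2G}{\partial h(z)\,\partial h(z')}\right|\le\beta q(j)\cdot\beta w(j')\cdot\frac m2 .
$$

Consider one calibration step $h\to h'$. Since $\mathbb E[h'(z)-h(z)]=\gamma\xi_z$ and $h\le m$, the expected first-order change of $F$ is at most $-\gamma\beta\,\Xi/m$.

By (4), $|h'(z)-h(z)|\le\gamma m^2$, so the Taylor remainder of $G$ is at most $\gamma^2m^5QB/4$. The remainder of the logarithmic terms is at most $\gamma^2m^2Q$, because $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Their sum is at most $\gamma^2m^5Q(1+B)=\gamma Q/m^3$. Thus
$$
\mathbb EF(L,h')-F(L,h)\le-\frac{\gamma\beta}m\,\Xi(L,h)+\frac{\gamma Q}{m^3}.
$$

Let $h_0,h_1,\dots$ be the iterates of an unstopped calibration. The variable $\tau$ is independent of them, and $\mathbb P(\tau>i)=M\,\mathbb P(\tau=i)$. Also, $F(L,\cdot)$ is bounded on the range (4). Hence
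$$
\begin{aligned}
\mathbb EF(L,h_\tau)-F(L,h_0)&=\sum_{i\ge0}\mathbb P(\tau>i)\,\mathbb E\big[F(L,h_{i+1})-F(L,h_i)\big]\\
&\le M\Big(-\frac{\gamma\beta}m\,\mathbb E\,\Xi(L,h_\tau)+\frac{\gamma Q}{m^3}\Big).
\end{aligned}
$$
It remains to use $M\gamma=m\mathcal S/4$ and $m^2\ge\mathcal ST$. ∎

**Lemma 4.** *If Steps 2–4 of round $t$ start from $(L,h)$ and end at $(L',h)$, then $\mathbb E\langle f_{\theta^*},L'-L\rangle\le\ell_t(\theta^*)$, and*
$$
\mathbb E\big[\ell_t(\theta_t)+F(L',h)\big]-F(L,h)\le\frac{20\log N+1}\beta+\frac{3\mathcal S^*}m+\frac{\beta\mathcal S}4\,\Xi(L,h).
$$

*Proof.* Action $j$ is drawn with probability $b(j)\bar f(j)$, so actions with $\bar f(j)=0$ can be ignored. Write $\mathbb E_j$ for expectation given $A_t=j$. Then $Y$ is a truncated geometric variable, and
$$
\bar f(j)\,\mathbb E_jY=1-(1-\bar f(j))^m\le1,\qquad \bar f(j)^2\,\mathbb E_jY^2\le2.\tag{6}
$$
The first claim follows, since $b(j)f_{\theta^*}(j)=\theta^*(j)$.

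For $0\le y\le c$, convexity and the subgradient property give
$$
G(L+ye_j,h)-G(L,h)\le-y\,\mathbb Ef_{\mathrm{Opt}(L+\omega+ce_j)}(j)=-y\bar f(j)+y\,\frac{w(j)}{b(j)}D_z .
$$
If $w(j)=0$, then $f_\theta(j)=1$ for every $\theta$, and the same relation holds without the last term.

Apply this with $y=Y\ell_t(j)$ and the scale $c$ satisfying $c/2<Y\le c$. Let
$$
\alpha_z=\bar f(j)\,\mathbb E_j\big[Y\,\mathbb I\{c/2<Y\le c\}\big].
$$
Since $\mathbb E\ell_t(\theta_t)=\sum_jb(j)\bar f(j)\ell_t(j)$, the left side of the second claim is at most
$$
\sum_jb(j)\bar f(j)(1-\bar f(j))^m+\sum_zw(j)\alpha_zD_z .
$$
The first sum is at most $\mathcal S^*/m$, because $b(j)(1-\bar f(j))\le w(j)$ and $x(1-x)^{m-1}\le1/m$ on $[0,1]$.

By (6), $\sum_c\alpha_{(j,c)}\le1$ and $c\bar f(j)\alpha_z\le2\bar f(j)^2\,\mathbb E_jY^2\le4$. Lemma 2 therefore bounds the second sum by
$$
\frac{20\log N}\beta+\frac{2\mathcal S^*}m+\sum_zw(j)\alpha_z|\xi_z| .
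$$
Finally, $w=\sqrt{bq}$ and $\sum_c\alpha_{(j,c)}^2\le1$. By Cauchy–Schwarz, the last term is at most $\sqrt{\mathcal S\,\Xi}\le1/\beta+\beta\mathcal S\,\Xi/4$. ∎

*Proof of Theorem 1.* We bound the regret first. Since $G(0,0)=0$ and $\partial G/\partial h(z)\le\beta q(j)m/2$, the initial potential is at most
$$
Q\big(\tfrac12+m^{-2}+\log m\big)\le Q\big(\tfrac34+\log m\big).
$$
The perturbation has mean zero, so Jensen's inequality and (4) give, in every state,
$$
F(L,h)\ge-\langle f_{\theta^*},L\rangle-Q\log m .
$$

Add Lemmas 3 and 4 and sum over the rounds. The terms containing $\Xi$ cancel, leaving
$$
R_T\le Q(1+2\log m)+\frac{T(20\log N+1)}\beta+\frac{3T\mathcal S^*}m .
$$
We have $1+2\log m\le1.4J$ and $20\log N+1\le22\log N$. By (2), $T\mathcal S^*/m\le\sqrt{T\mathcal S_2}$. Substituting $\beta$ and using $J\ge2$,
$$
R_T\le(5.6+5.5+1.9)\,J\sqrt{T\mathcal S_2\log N}.
$$
Since $m\le2\sqrt{\mathcal ST}$, we have $J\le\frac12\log_2(16\mathcal ST)$. This proves the regret bound.

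For the implementation, store the sparse vector $L+\omega$ used in each calibration step. After $i$ steps, $h(z)$ can be evaluated at any type by replaying its $i$ updates on these stored vectors. This takes $3i$ oracle calls and no evaluation of $h$ at other types.

To sample from $\mathcal P_h$, draw a Poisson number of candidates with mean $mB$. Each candidate has $j\sim w/\mathcal S^*$, a uniform scale $c$ and a uniform sign, and is kept with probability $h(z)/m$. By Poisson thinning, the result has exactly the required law.

Let $n$ be the total number of calibration steps. Then $\mathbb En^2\le3(TM)^2$, where $TM\le m^{11}(1+B)$. By (2), $B\le4m\sqrt{\log N}$. There are $n+T(m+1)$ draws of a perturbation. Given $n$, each costs at most $1+3nmB$ oracle calls in expectation. The expected total is therefore $O\big((\mathcal ST)^{13}\log^{3/2}N\big)$.

All remaining work is polynomial in $T$, $m$, $n$ and the total number of candidates. Their moments of any fixed order are polynomial in $\mathcal ST$ and $\log N$. Since $\mathcal S\le T+2$, the proof is complete. ∎

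### C. Examples

**Example 1 (Nearby policies).** Suppose the tight envelopes are $(1\pm\epsilon)\rho$ for a distribution $\rho$. Then $\mathcal S^*=2\epsilon$, whereas $\mathcal S_2\le4\epsilon^2$. Bound (1) has order $\sqrt{\epsilon T\log N}$. Theorem 1 gives order $\epsilon\sqrt{T\log N}\,\log(2T)$ without enumerating the policies.

**Example 2 (Contextual bandits).** Let contexts be drawn i.i.d. from a distribution $\mathcal D$ with finite support of any size. Let $\Pi$ be a class of $N$ maps from contexts to $[k]$. In each round, an adversary assigns a loss in $[0,1]$ to every context–action pair. Regret is measured against the map with the smallest expected total loss.

**Corollary 5.** *Given samples from $\mathcal D$ and a cost-sensitive classification oracle for $\Pi$, regret at most $7\log_2(16kT)\sqrt{kT\log N}$ is achievable in expected time polynomial in $k$, $T$ and $\log N$.*

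*Proof.* Regard the pairs $(x,i)$ as actions, and associate with $u\in\Pi$ the policy $\theta_u(x,i)=\mathcal D(x)\mathbb I\{u(x)=i\}$. Take $a=0$ and $b(x,i)=\mathcal D(x)$. Then $\mathcal S=\mathcal S^*=\mathcal S_2=k$, $w/b=1$ and $f_{\theta_u}(x,i)=\mathbb I\{u(x)=i\}$. Thus $\mathrm{Opt}$ is cost-sensitive classification. A sample from $w/\mathcal S^*$ is a context from $\mathcal D$ paired with a uniform action. Theorem 1 applies. ∎

For comparison, the oracle-efficient bound of [11] is $O\big(T^{2/3}(k\log N)^{1/3}\big)$, although that algorithm makes far fewer oracle calls.

## IV. An Alternative Approach

We now drop the computational requirement and sharpen the regret itself. For a distribution $p$ on $\Theta$, let $x_p=\sum_\theta p(\theta)\theta$. The capacity of [4] and the squared Hellinger diameter are
$$
\mathcal C=\sup_p\sum_\theta p(\theta)\chi^2(\theta\|x_p),\qquad H^2=\max_{\theta,\theta'\in\Theta}\tfrac12\big\|\sqrt\theta-\sqrt{\theta'}\big\|_2^2 .
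$$

**Theorem 6.** *Let $\Lambda=2+\log(8NH^2/\mathcal C)$. There is a strategy with $R_T\le\sqrt{2eT\mathcal C\Lambda}$ for every loss sequence.*

The proof uses the information-ratio method of [17], [18] and the Tsallis interpolation of [5]. The new step is inequality (7).

*Proof.* Fix $p$, and write $x=x_p$ and $\chi_\theta=\chi^2(\theta\|x)$. Sums below run over the supports of $p$ and $x$. Since $p(\theta)\theta\le x$, we have $p(\theta)(\sqrt\theta+\sqrt x)^2\le4x$ coordinatewise. By convexity of the squared Hellinger distance,
$$
p(\theta)\chi_\theta\le4\big\|\sqrt\theta-\sqrt x\big\|_2^2\le8H^2.\tag{7}
$$
In particular $\mathcal C\le8NH^2$, so $\Lambda\ge2$. Put $\alpha=1-1/\Lambda$. Hölder's inequality and (7) give
$$
\sum_\theta p(\theta)^{2-\alpha}\chi_\theta\le\Big(\sum_\theta p(\theta)\chi_\theta\Big)^\alpha\Big(\sum_\theta p(\theta)^2\chi_\theta\Big)^{1-\alpha}\le\mathcal C^\alpha(8H^2)^{1-\alpha}.\tag{8}
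$$

The learner can replace each observed loss by a Bernoulli variable with that mean, so it suffices to treat binary losses. The game is then finite. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary prior on loss sequences.

Use Thompson sampling: draw $\theta_t$ from the current posterior $p$ of $\theta^*$. Given the history, let $y(j)$ be the mean of $\ell_t(j)$, and let $y_\theta(j)$ be its mean given also $\theta^*=\theta$. The conditional regret of round $t$ is
$$
r_t=\sum_{j,\theta}p(\theta)\big(\theta(j)-x(j)\big)\big(y(j)-y_\theta(j)\big).
$$

Given $A_t=j$, the next posterior $p'$ has mean $p$, and Bayes' rule gives
$$
\mathbb E\big(p(\theta)-p'(\theta)\big)_+=p(\theta)\,|y(j)-y_\theta(j)| .
$$
Let $\Psi(p)=\sum_\theta p(\theta)^\alpha/(\alpha(1-\alpha))$. Each summand is concave, with second derivative at most $-p(\theta)^{\alpha-2}$ to the left of $p(\theta)$. By Taylor's theorem and Jensen's inequality, the conditional expected decrease $\delta_t$ of $\Psi$ satisfies
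$$
\delta_t\ge\frac12\sum_{j,\theta}x(j)p(\theta)^\alpha\big(y(j)-y_\theta(j)\big)^2 .
$$

Cauchy–Schwarz and (8) now give $r_t^2\le2\delta_t\,\mathcal C^\alpha(8H^2)^{1-\alpha}$. Moreover, $\mathbb E\sum_t\delta_t\le N^{1-\alpha}/(\alpha(1-\alpha))$. Hence
$$
\Big(\mathbb E\sum_tr_t\Big)^2\le2T\mathcal C\,\frac{(8NH^2/\mathcal C)^{1/\Lambda}}{\alpha(1-\alpha)}=2eT\mathcal C\Lambda\,\frac{e^{-2/\Lambda}}{1-1/\Lambda}\le2eT\mathcal C\Lambda,
$$
where the last step uses $\Lambda\ge2$. ∎

Taking $p$ uniform on two policies shows that $H^2\le\mathcal C$, and clearly $H^2\le1$. Thus $NH^2/\mathcal C\le N/\max\{\mathcal C,1\}$. Theorem 6 is therefore never worse in order than the bound of [5], and it has no additive term.

## V. Lower Bounds

The multi-task policy sets of [1] have $\mathcal S_2=\mathcal S^*=k$, and $N$ is a power of $k$. For large $T$ they force regret at least $\frac1{18}\sqrt{kT\log N/\log k}$ [1, Appendix C]. So Theorem 1 is optimal for these sets up to logarithmic factors in $k$ and $T$.

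To test Theorem 6, take $s\in(0,1]$ and a nonzero $\epsilon\in[-1/(N-1),1]$. Consider the policies
$$
\theta_i=(1-s)e_0+s\Big(\frac{1-\epsilon}N\sum_{j=1}^Ne_j+\epsilon e_i\Big),\qquad i\in[N].
$$

**Theorem 7.** *Let $\kappa=\max\{2,\min\{N,1/|\epsilon|\}\}$ and $T\ge N\log(e\kappa)/s$. Up to universal constants, the minimax regret for this policy set is $|\epsilon|\sqrt{sNT\log\kappa}$.*

The proof is in the Appendix. For $s=1$, the family contains Examples 3 and 4 of [1]. In that case the upper bound also follows from [5], up to additive terms, and the lower bound shows that its logarithm is needed. For $\epsilon=1$ and $s=1/N$, Theorem 6 gives the correct order $\sqrt T$, while the bounds of [1], [4], [5] give at best $\sqrt{T\log N}$.

## VI. Conclusion

An optimization oracle suffices to attain a regret of order $\sqrt{T\mathcal S_2\log N}$, up to a factor logarithmic in $T$. We have not removed that factor, and the running time we prove is far from practical. The strategy of Theorem 6 has a sharper guarantee but comes from a minimax argument. Whether an oracle-efficient algorithm can match it remains open.

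## References

[1] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli, "Information-theoretic regret bounds for bandits with fixed expert advice," arXiv:2303.08102, 2023.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] H. B. McMahan, M. Streeter, "Tighter bounds for multi-armed bandits with expert advice," *COLT*, 2009.

[4] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli, "Information capacity regret bounds for bandits with mediator feedback," *JMLR*, 2024.

[5] N. Cesa-Bianchi, K. Eldowa, E. Esposito, J. Olkhovskaya, "Improved regret bounds for bandits with expert advice," arXiv:2406.16802, 2024.

[6] H. Drazkowski, W.-C. Lee, F. Orabona, Y. Seldin, "Best-of-both-worlds causal bandits with mediator feedback," arXiv:2612.48989.

[7] E. Hazan, T. Koren, "The computational power of optimization in online learning," *STOC*, 2016.

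[8] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. E. Schapire, "Taming the monster: A fast and simple algorithm for contextual bandits," *ICML*, 2014.

[9] A. Rakhlin, K. Sridharan, "BISTRO: An efficient relaxation-based method for contextual bandits," *ICML*, 2016.

[10] V. Syrgkanis, H. Luo, A. Krishnamurthy, R. E. Schapire, "Improved regret bounds for oracle-based adversarial contextual bandits," *NeurIPS*, 2016.

[11] K. Banihashem, M. Hajiaghayi, S. Shin, M. Springer, "An improved relaxation for oracle-efficient adversarial contextual bandits," *NeurIPS*, 2023.

[12] A. Kalai, S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[13] J. Abernethy, C. Lee, A. Sinha, A. Tewari, "Online linear optimization via smoothing," *COLT*, 2014.

[14] N. Haghtalab, Y. Han, A. Shetty, K. Yang, "Oracle-efficient online learning for smoothed adversaries," *NeurIPS*, 2022.

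[15] G. Neu, G. Bartók, "Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits," *JMLR*, 2016.

[16] T. Liang, A. Rakhlin, K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[17] D. Russo, B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 2016.

[18] T. Lattimore, C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," *COLT*, 2019.

## Appendix: Proof of Theorem 7

*Upper bound.* For this family,
$$
\mathcal C=s\epsilon^2\sup_p\sum_{j=1}^N\frac{p_j(1-p_j)}{(1-\epsilon)/N+\epsilon p_j},
$$
where terms with zero denominator are omitted. The sum equals $N-1$ at the uniform distribution.

The sum is always at most $N$. For $\epsilon>0$, drop the factor $1-p_j$ and use concavity. For $\epsilon<0$, the denominator is at least $(1-p_j)/N$.

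Thus $s\epsilon^2(N-1)\le\mathcal C\le s\epsilon^2N$. The squared Hellinger distance is at most the total variation distance, so $H^2\le\min\{s|\epsilon|,\mathcal C\}$. Therefore $NH^2/\mathcal C\le2\kappa$, and Theorem 6 gives the upper bound.

*Lower bound.* We use the change of measure of [2], with a stopping time. Under $\mathbb P_0$, let all losses be independent Bernoulli variables with mean $1/2$. Let $T_i$ count the plays of $\theta_i$, and choose $i$ with $\mathbb E_0T_i\le T/N$.

Under $\mathbb P_i$, change the mean loss of action $i$ to $\frac12-\Delta\operatorname{sign}(\epsilon)$, where
$$
\Delta=\sqrt{\frac{N\log\kappa}{500sT}}\le\frac12 .
$$
Every other policy is then worse than $\theta_i$ by $s|\epsilon|\Delta$ per round in expectation.

Let $n=\lceil3\kappa T/(4N)\rceil$ and $E=\{T_i\ge n\}$. Markov's inequality gives $\mathbb P_0(E)\le4/(3\kappa)$. Stop the interaction at the $n$-th play of $\theta_i$ or at round $T$, whichever comes first. The stopped history determines $E$.

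Since $|\epsilon|\kappa\le2$ and $T\ge N$, the expected number of draws of action $i$ in this history is at most
$$
s\Big(\frac{2T}N+|\epsilon|n\Big)\le\frac{5sT}N .
$$
Each draw contributes at most $4\Delta^2$ to the KL-divergence of $\mathbb P_i$ from $\mathbb P_0$. Writing $\mathrm{kl}$ for the binary KL-divergence, the chain rule and data processing give
$$
\mathrm{kl}\big(\mathbb P_i(E),\mathbb P_0(E)\big)\le\frac{\log\kappa}{25}.
$$

If $\mathbb P_i(E)\ge0.9$, then, since $\kappa\ge2$, the left side is at least
$$
0.9\log(0.675\kappa)+0.1\log0.1\ge\frac{\log\kappa}{20},
$$
a contradiction. Hence $\mathbb P_i(E^c)\ge0.1$.

On $E^c$ we have $T_i<3T/4$, because $\kappa\le N$. The expected regret under $\mathbb P_i$ is thus at least
$$
\frac{s|\epsilon|\Delta T}{40}\ge\frac{|\epsilon|}{900}\sqrt{sNT\log\kappa}.
$$
By averaging, some fixed loss sequence forces at least this much regret. ∎
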